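# Total (Order-Induced) Collapse: The Multiclass Perceptron Theorem Fails for Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perceptron convergence theorem says that a linear classifier learns separable data in whatever order the examples arrive. We show that this guarantee fails for networks with one hidden layer, both layers trained, as soon as there are three classes. For every step size and every bound on the initial weights, we construct a separable dataset and a periodic order on which stochastic gradient descent (SGD) misclassifies a constant fraction of the examples forever, while the logits converge to zero. The normalized margin depends only on the number of classes. The order uses all examples equally often and is independent of the width and the initialization. The result covers smooth activations and both the cross-entropy and the hinge loss. The proof builds on the invariant that explains neural collapse under a block-structured Neural Tangent Kernel (NTK).

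## 1 Introduction

Training data often arrive in an order that the learner does not choose. For linear classifiers on separable data, this cannot prevent learning. We study what happens when the features are learned together with the classifier, by connecting *perceptron convergence* with the *block structure of the NTK*.

**Perceptron convergence.** On separable data, the number of mistakes of the perceptron is bounded independently of the order [1], for any number of classes [2, 3]. Related guarantees hold for linear classifiers trained by SGD [4] or on recurring tasks [5, 6].

**Hidden layers.** Extensions of this theorem to backpropagation go back to Gori and Maggini [7]. Brutzkus et al. [8] proved one for two-layer leaky ReLU networks with two classes and a frozen output layer. On the other hand, experiments show that reordering clean data can stop a network from learning [9]. To our knowledge, the standard case of several classes with shared features and a trained output layer has remained open.

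**NTK block structure.** Seleznova et al. [10] explained neural collapse by assuming that the NTK of the features has a block structure. The features then split into a global mean, class means and individual deviations, which move at three different rates. A hyperbolic invariant ties all three to the classifier. Their analysis concerns full-batch training, but the invariant holds under every data order. This suggests our main question: *Can the fast global mean, driven only by the order of the data, keep the slow class means from ever being learned?*

**Contribution.** We show that it can.

- In Section 4 we show that, with at least three classes, the order can rotate the classifier so that the learning signal cancels. For the linearized dynamics, the order can then realize every linear map in the connected symmetry group of the invariant.
- In Section 5.1 we prove that one periodic order drives SGD to the zero network at every width, with a constant rate of mistakes. This disproves the multiclass perceptron theorem for two-layer networks. Three points suffice, on which the perceptron makes at most 20 mistakes.
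- In Section 5.2 we show that gradient flow with a block-structured NTK fails as well. The invariant bounds what remains of the features.
- In Section 5.3 we check that three classes are necessary for the identity activation.

Appendix A discusses related works, and Appendix B contains all proofs.

## 2 Preliminaries

We consider a dataset $\{(x_i,y_i)\}_{i=1}^N$ with $C$ classes and $m=N/C$ examples per class. The inputs span $\mathbb R^d$, where $d\ge2$. Let $p=C-1$ and identify $\mathbf 1^\perp\subset\mathbb R^C$ isometrically with $\mathbb R^p$. The centered labels are $u_c=e_c-\mathbf 1/C\in\mathbb R^p$. Matrix norms are Frobenius norms unless marked otherwise.

### 2.1 Mistake Bounds

The data are *separable with margin* $\gamma>0$ if some $V^\star\in\mathbb R^{C\times d}$ of unit norm satisfies $(V^\star x_i)_{y_i}\ge(V^\star x_i)_c+\gamma$ for all $i$ and all $c\ne y_i$. A step is a *mistake* if, before the update, a wrong class has a larger logit than the true class of the current example.

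If $|x_i|\le R$ for all $i$, the multiclass perceptron makes at most $2(R/\gamma)^2$ mistakes in any order [3, Theorem 10]. The same argument gives a finite bound for a linear classifier trained by SGD on the hinge loss, for every step size, initialization and input scale.

### 2.2 Networks and Losses

The network is
$$f(x)=W\sigma(Ux),\qquad W\in\mathbb R^{C\times n},\quad U\in\mathbb R^{n\times d}.$$
The activation $\sigma$ is $C^3$ near zero, with $\sigma(0)=0$ and $\sigma'(0)=1$. This includes the identity and tanh and, after rescaling the inputs, GELU and SiLU.

The loss $\ell(f,y)$ is unchanged when a constant is added to all logits. It is $C^3$ near $f=0$, with
$$\nabla\ell(0,y)=-u_y,\qquad \Lambda_y:=\nabla^2\ell(0,y)\succeq0 .$$
Examples are the cross-entropy and the hinge loss $\frac1C\sum_{c\ne y}\max\{0,1-f_y+f_c\}$.

The mean row of $W$ never changes and affects neither the loss nor the predictions. We remove it and regard $W$ as a $p\times n$ matrix. The parameters and the SGD update are
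$$Z=\begin{pmatrix}W\\U^\top\end{pmatrix}\in\mathbb R^{(p+d)\times n},\qquad Z_{t+1}=Z_t-\eta\nabla_Z\,\ell\big(f(\epsilon x_{i_t}),y_{i_t}\big).\tag{1}$$
Here $(i_t)$ is the order, $\eta$ is the step size and $\epsilon>0$ is the scale of the inputs. The scale does not affect $\gamma/R$.

## 3 Block Structure of the NTK

In the model of [10], the NTK of the features is $K\otimes I_n$. The matrix $K\in\mathbb R^{N\times N}$ equals $\kappa_d$ on the diagonal, $\kappa_c$ within classes and $\kappa_n$ across classes, where $\kappa_d>\kappa_c>\kappa_n\ge0$. Its eigenvalues are
$$\lambda_{\rm single}=\kappa_d-\kappa_c,\qquad\lambda_{\rm class}=\lambda_{\rm single}+m(\kappa_c-\kappa_n),\qquad\lambda_{\rm global}=\lambda_{\rm class}+N\kappa_n .$$
Without output biases, these feature dynamics are the case $\sigma=\mathrm{id}$ of our setting. Indeed, factor $K=X^\top X$, take the columns of $X\in\mathbb R^{N\times N}$ as inputs, and let the features be $H=UX$. These inputs are linearly independent, hence separable.

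Let $\mu_c$ be the mean input of class $c$ and $\bar\mu$ the global mean. For a block-structured kernel,
$$\frac{|\mu_c-\bar\mu|^2}{|\bar\mu|^2}=(C-1)\frac{\lambda_{\rm class}}{\lambda_{\rm global}} .$$
We only need this ratio to be small, so we state the assumption for general data.

**Assumption 3.1.** We have $C\ge3$, and one of the following holds.

- **(a)** $\bar\mu\neq0$ and $|\mu_c-\bar\mu|\le\delta_C|\bar\mu|$ for all $c$. Here $\delta_C>0$ depends only on $C$ and is fixed in Appendix B.3.
- **(b)** $C=N=3$, and the inputs are unit vectors with a common inner product $\rho\in[0.77,1)$.

Case (a) describes uncentered data. It restricts neither the sample size, the dimension nor the spread within classes. We take $\delta_C$ small enough that the class means have pairwise cosines above $1/2$, which also holds in case (b).

## 4 Dynamics under a Data Order

### 4.1 Invariant

For $P\in\mathbb R^{p\times d}$, define
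$$\xi(P)=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix},\qquad\xi_i=\xi(u_{y_i}x_i^\top),\qquad J=\begin{pmatrix}I_p&0\\0&-I_d\end{pmatrix}.$$
We index the two blocks by $+$ and $-$, and write $\operatorname{tr}_\pm$ for the traces of the diagonal blocks.

If $\sigma=\mathrm{id}$, gradient flow has the form $\dot Z=\xi(P(t))Z$, whichever examples are being used. Since $\xi(P)J+J\xi(P)=0$, it conserves
$$E=Z^\top JZ=W^\top W-UU^\top .$$
In the kernel model $E=W^\top W-HK^{-1}H^\top$, which is $m$ times the invariant of [10, Theorem 5.1].

Let $G$ be the identity component of the group $\{g:g^\top Jg=J\}$, and let $\mathfrak g$ be its Lie algebra. The orthogonal elements of $G$ form the subgroup $G_0=SO(p)\times SO(d)$.

A *schedule* is a piecewise constant map $\pi:[0,T]\to\mathbb R^N_{\ge0}$, which gives the rate at which each example is used. It is *fair* if $\int\pi_i\,dt$ is the same for all $i$. Linearized at $Z=0$, the dynamics are $Z(t)=g(t)Z(0)$, where
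$$\dot g=\Big(\sum_i\pi_i\xi_i\Big)g,\qquad g(0)=I .\tag{2}$$
We call $g(T)\in G$ the *monodromy*. Discrete steps also leave $G$. To leading order, this effect is described by
$$D(\pi)=\int_0^Tg^{-1}\Big(\sum_i\pi_i\xi_i^2\Big)g\,dt .$$

### 4.2 Stalling Schedules

On separable data, a constant $\pi\ne0$ makes $\sum_i\pi_i\xi_i$ nonzero, symmetric and traceless. It therefore has a positive eigenvalue, and small weights grow exponentially. We look for schedules that remove this growth.

**Definition 4.1.** A fair schedule is *stalling* if some $b\in G$ satisfies
$$b^{-1}g(T)b\in G_0,\qquad\operatorname{tr}_+\big(b^{-1}D(\pi)b\big)>0,\qquad\operatorname{tr}_-\big(b^{-1}D(\pi)b\big)>0 .$$

As a first example, visiting three classes in turn can be analyzed exactly.

**Proposition 4.2.** *Let $C=N=3$, and let the inputs be unit vectors with a common inner product $\rho\in(7/10,1)$. Use them in turn at unit rate, each for time $s/|u_c|$. If*
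$$\frac{8(1-\rho)}{(3-2\rho)^2}<\tanh^2\frac s2<\frac9{4(1+2\rho)},\tag{3}$$
*then the powers of the monodromy are bounded. If $\rho>\frac52-\sqrt3\approx0.768$, some such $s$ gives a stalling schedule.*

The mechanism is clearest when the class means coincide. The classifier and the global feature mean then move by hyperbolic rotations, and a closed loop of these returns the classifier *rotated*. When the class means differ slightly, their features are pushed toward a classifier that keeps turning, and the pushes cancel. This requires $SO(C-1)$ to be nontrivial, that is, $C\ge3$.

**Proposition 4.3.** *Under Assumption 3.1(a), a stalling schedule exists.*

### 4.3 Steering

A single stalling schedule allows the effect of every example to be undone.

**Theorem 4.4.** *Suppose Assumption 3.1 holds. Then every element of $G$ is the monodromy of a fair schedule. Moreover, every element of $G_0$ is the monodromy of a fair schedule with $\operatorname{tr}_+D>0$ and $\operatorname{tr}_-D>0$.*

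## 5 Data Order Drives Total Collapse

### 5.1 Stochastic Gradient Descent

We use Theorem 4.4 to carry the parameters through a finite group of rotations. After averaging over this group, the curvature of the activation cancels. The discreteness of the steps shrinks the weights, and the curvature of the loss can only shrink them further.

**Theorem 5.1.** *Suppose Assumption 3.1 holds. There is $c_0>0$, depending only on the dataset, $\sigma$ and $\ell$, with the following property. Let $\tau:=\eta\epsilon\le c_0$. Then there is a periodic order, depending only on the dataset and $\tau$, whose period has length $\Theta(1/\tau)$ and contains all examples equally often. For every width $n$ and every $Z_0\neq0$ with*
$$\epsilon\big(\|Z_0\|+\|Z_0\|^2\big)^2\le c_0\,\eta,\tag{4}$$
*the iterates (1) in this order satisfy:*

1. *$\|Z_t\|\le c_0^{-1}e^{-c_0\tau^2t}\|Z_0\|$ for all $t$.*
2. *In every period, at least a fraction $c_0$ of the steps are mistakes.*

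Condition (4) holds for small initializations at a fixed input scale. It also holds on any given ball of initializations once $\epsilon$ is small.

Now take $C$ unit vectors with a common inner product $\rho$. They satisfy Assumption 3.1 if $\rho<1$ is close enough to $1$, or if $C=3$ and $\rho=0.8$. Choosing the rows of $V^\star$ proportional to $x_c-\bar\mu$ gives the margin $\sqrt{(1-\rho)/(C-1)}$. This proves the following.

**Corollary 5.2 (No multiclass perceptron theorem).** *For every $C\ge3$ there is $\gamma_C>0$ with the following property. For every step size $\eta>0$ and every $R_0>0$, there are $C$ separable examples with $\gamma/R=\gamma_C$ and a periodic order on which SGD makes $\Omega(t)$ mistakes in $t$ steps. This holds at every width and from every initialization with $0<\|Z_0\|\le R_0$. For $C=3$ one can take $\gamma_3^2=1/10$, so the perceptron makes at most 20 mistakes on the same sequence.*

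We add four remarks.

**(1) Only the order is responsible:** Present the same examples once each per epoch. The linearized epoch map is then $I+\tau\sum_i\xi_i+O(\tau^2)$, so the origin is unstable on separable data. Theorem 5.1 makes it attracting without changing the frequency of any example.

**(2) The order is oblivious:** It uses no information about the weights. Corollary 5.2 therefore applies with probability arbitrarily close to one to any fixed distribution of nonzero initializations.

**(3) Small steps do not help:** The dataset stays fixed as $\tau\to0$. Only the period becomes longer.

**(4) Role of the global mean:** Consider the centered inputs $x_c=u_c$. A column $(w,v)$ of the linearized dynamics satisfies $\frac d{dt}(w+v)=\sum_c\pi_cu_cu_c^\top(w+v)$, so $|w+v|$ never decreases. Centering, which supports neural collapse in [10], removes our mechanism on these data.

### 5.2 Gradient Flow with a Block-Structured NTK

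In continuous time the invariant is exact, so the weights cannot vanish unless $E=0$. Up to a constant factor, this is the only obstruction.

**Theorem 5.3.** *Suppose Assumption 3.1 holds, $\sigma=\mathrm{id}$ and $\ell$ is the cross-entropy. There are $c_0>0$ and a fair schedule, repeated periodically, such that every solution of $\dot Z=-\sum_i\pi_i(t)\nabla_Z\ell(f(x_i),y_i)$ with $\|Z(0)\|\le c_0$ satisfies*
$$\|Z(t)\|^2\le\frac1{c_0}\Big(\|E\|+\frac{\|Z(0)\|^2}{1+t\|Z(0)\|^2}\Big)\qquad\text{for all }t\ge0 .$$

This covers every block-structured kernel with $(C-1)\lambda_{\rm class}\le\delta_C^2\lambda_{\rm global}$. Since $\|E\|\le\|Z(0)\|^2$, the loss stays at $\log C+O(\|Z(0)\|^2)$ forever. In [10], a zero invariant forces the within-class variability to vanish. Here the same kind of argument makes the class means vanish too.

### 5.3 Two Classes

For completeness, we verify that the failure needs three classes. For $C=2$, write $\tilde x_i=\pm x_i$ according to the label.

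**Proposition 5.4.** *Let $C=2$, $\sigma=\mathrm{id}$ and $\epsilon=1$, with the cross-entropy or the hinge loss. Suppose that $|x_i|\le R$, that $\langle v^\star,\tilde x_i\rangle\ge\gamma_0>0$ for a unit vector $v^\star$, and that $\eta\le\gamma_0^2/(6R^3)$. Suppose a unit vector $a$ satisfies $U_0^\top a=0$ and $w_0:=W_0a>0$. Then, in any order, the number of mistakes among the first $t$ nonzero updates is at most*
$$\frac3{\eta\gamma_0}\log\frac{4(\|Z_0\|^2+2\eta t)}{w_0^2}.$$
*For the hinge loss, the total number of nonzero updates is finite.*

The vector $a$ exists for almost every initialization if $n>d$. At input scale $\epsilon$, the step size condition becomes an upper bound on $\eta\epsilon$, as in Theorem 5.1.

## 6 Conclusions and Broad Impact

Robustness to the data order does not carry over from linear classifiers to networks that learn their features. It is lost with one hidden layer, three classes and a constant margin, and no width restores it. The cause is that the classifier can rotate relative to the class means, and the global mean lets the order drive this rotation.

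The result also gives a provable instance of the ordering attacks observed in [9]. The attack uses clean labels and equal frequencies, and it needs no access to the weights.

## 7 Limitations and Future Work

Our proofs work in the regime of small logits, expressed by (4). They do not cover ReLU activations, output biases or momentum. The order is designed rather than natural, and its period is long. For the plain cyclic order we prove only the linear statement of Proposition 4.2. The constants $\delta_C$ and $c_0$ are not explicit, and we do not claim that $0.77$ is sharp. It remains open whether centering or stronger NTK alignment restores a full mistake bound for $C\ge3$.

## References

[1] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[2] K. Crammer, Y. Singer. Ultraconservative online algorithms for multiclass problems. *JMLR*, 2003.

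[3] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. arXiv:1902.02244.

[4] M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. *AISTATS*, 2019.

[5] I. Evron et al. Continual learning in linear classification on separable data. arXiv:2306.03534.

[6] H. Jung, H. Cho, C. Yun. Convergence and implicit bias of gradient descent on continual linear classification. arXiv:2504.12712.

[7] M. Gori, M. Maggini. Optimal convergence of on-line backpropagation. *IEEE Trans. Neural Networks*, 1996.

[8] A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. arXiv:1710.10174.

[9] I. Shumailov et al. Manipulating SGD with data ordering attacks. arXiv:2104.09667.

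[10] M. Seleznova, D. Weitzner, R. Giryes, G. Kutyniok, H.-H. Chou. Neural (tangent kernel) collapse. *NeurIPS*, 2023.

[11] K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*, 2021.

[12] M. Schliserman, G. Buzaglo, I. Evron, D. Soudry. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559.

[13] L. Ziyin, B. Li, J. Simon, M. Ueda. SGD can converge to local maxima. *ICLR*, 2022.

[14] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

[15] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

[16] D. Kunin et al. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*, 2021.

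[17] V. Yakubovich, V. Starzhinskii. *Linear Differential Equations with Periodic Coefficients*. Wiley, 1975.

[18] H. Crauel, T. Damm, A. Ilchmann. Stabilization of linear systems by rotation. *J. Differential Equations*, 2007.

[19] V. Jurdjevic, H. Sussmann. Control systems on Lie groups. *J. Differential Equations*, 1972.

[20] A. Agrachev, Y. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[21] L. Viola, E. Knill. Robust dynamical decoupling of quantum systems with bounded controls. *Physical Review Letters*, 2003.

## A Related works

**Networks on separable data.** The closest positive result is [8], which bounds the number of nonzero SGD updates in any order when there are two classes and the output layer is frozen. Lyu et al. [11] train both layers, but they use full-batch gradient flow and two classes. In neither setting can the classifier rotate among the classes.

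**Failures caused by order or noise.** Schliserman et al. [12] give a homogeneous model with four parameters and two tasks in which forgetting persists. Their learner solves a regularized problem exactly on each task. Our result concerns plain SGD on fully connected networks of every width, from a whole ball of initializations. Shumailov et al. [9] demonstrate ordering attacks empirically and analyze an order-dependent term in the expansion of an epoch. Gradient noise can also attract SGD to saddles [13, 14], provided that it is strong enough relative to the signal. In Theorem 5.1 the signal is fixed and the step size is arbitrarily small.

**Origins of the tools.** The kernel model, its rates and its invariant come from [10]. For linear networks the invariant is older [15], and its violation by discrete steps is studied in [16]. Deducing stability from the sign of a conserved indefinite form goes back to Krein (see [17]), and stabilization by rotation is studied in [18]. The semigroup argument in Appendix B.4 is standard in geometric control [19, 20]. Averaging along an Eulerian circuit of a finite group is due to Viola and Knill [21].

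## B Proofs

### B.1 Tools

We use the following standard facts.

- **(F1)** (Chow–Rashevskii, see [20].) Suppose a family of smooth vector fields on a connected manifold is closed under sign changes, and that the fields and their iterated brackets span every tangent space. Then any two points are joined by finitely many integral curves.
- **(F2)** [19] Suppose $X_1,\dots,X_N$ generate the Lie algebra of a connected Lie group. Then the elements $\exp(tX_i)$, $t\in\mathbb R$, generate the group. Those with $t\ge0$ generate a semigroup with nonempty interior.
- **(F3)** Every $g\in G$ equals $k\exp\xi(P)$ with $k\in G_0$. In particular, $g_{+-}$ and $g_{-+}$ have the same singular values, and they vanish exactly when $g\in G_0$. The group $G$ is closed under transposition and acts transitively on the $p$-planes on which $J$ is positive definite. If $p+d\ge3$, the matrices $\xi(P)$ generate $\mathfrak g$, and $[\mathfrak g,\mathfrak g]=\mathfrak g$.

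**Conjugation.** For $g\in G$, $a\in\mathbb R^p$ and $x\in\mathbb R^d$, put $\hat a=g^\top(a,0)$ and $\hat x=g^\top(0,x)$. Since $gJg^\top=J$ and $g^{-1}=Jg^\top J$,
$$|\hat a_+|^2-|\hat a_-|^2=|a|^2,\qquad|\hat x_-|^2-|\hat x_+|^2=|x|^2,\tag{5}$$
$$g^{-1}\xi(ax^\top)g=J(\hat a\hat x^\top-\hat x\hat a^\top),\qquad g^{-1}\xi(ax^\top)^2g=J\big(|x|^2\hat a\hat a^\top-|a|^2\hat x\hat x^\top\big).\tag{6}$$

**Averaging.** For $q\ge2$, let $F_q$ be the group of $q\times q$ signed permutation matrices with determinant one.

Every monomial of degree one or three is negated by some element of $F_q$. For even $q$, use $-I$. For odd $q$, flip a variable of odd degree together with an absent variable. The only remaining case is $z_1z_2z_3$ with $q=3$, where a quarter turn works. In particular, $\sum_{k\in F_q}k=0$.

Quarter turns also show that the average of $k^\top Mk$ over $F_q$ is $(\operatorname{tr}M/q)I$ for symmetric $M$.

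Let $F=F_p\times F_d\subset G_0$, and write $\operatorname{avg}$ for the average over $k\in F$. It follows that every cubic form on $\mathbb R^{p+d}$ averages to zero, and that for every matrix $M$,
$$\operatorname{avg}\langle kZ,MkZ\rangle=\frac{\operatorname{tr}_+M}p\|W\|^2+\frac{\operatorname{tr}_-M}d\|U\|^2 .\tag{7}$$

### B.2 Proof of Proposition 4.2

Rescale time so that the $u_c$ become unit vectors. This multiplies $D$ by a positive constant. Put $\xi=\xi(u_1x_1^\top)$ and $r=\tanh(s/2)$. The eigenvalues of $\xi$ are $0$ and $\pm1$, so
$$B:=e^{s\xi}=(I-r\xi)^{-1}(I+r\xi).$$
Let $\Pi\in G_0$ shift the vectors $u_c$ and $x_c$ cyclically. The monodromy is $(\Pi^{-1}B)^3$.

**An eigenvector.** For $\lambda=e^{i\theta}$ with $0<\theta<2\pi/3$ and $\chi\in\mathbb C$, set $z=(\lambda\Pi-I)^{-1}(u_1,\chi x_1)$. Then $Bz=\lambda\Pi z$ if and only if
$$(u_1,\chi x_1)=r\xi(\lambda\Pi+I)z .\tag{8}$$
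At the eigenvalues $1,e^{\pm2\pi i/3}$ of $\Pi$, the spectral weights $m_0,m_{\pm1}$ of $u_1$ are $0,\frac12,\frac12$. Those of $x_1$ are $\frac{1+2\rho}3,\frac{1-\rho}3,\frac{1-\rho}3$. For each of the two vectors, let $\Phi=\sum_jm_j\cot(\theta/2+\pi j/3)$. With $Y=\tan^2(\theta/2)\in(0,3)$,
$$\Phi_u=-\frac{4\sqrt Y}{3-Y},\qquad\Phi_x=\frac{1+2\rho-(3-2\rho)Y}{\sqrt Y(3-Y)} .$$
Equation (8) reads $1=-ir\Phi_x\chi$ and $\chi=-ir\Phi_u$. It is therefore solvable exactly when $r^2\Psi=1$, where
$$\Psi=-\Phi_u\Phi_x=\frac{4\big(1+2\rho-(3-2\rho)Y\big)}{(3-Y)^2}.$$
The derivative of $\Psi$ is positive for $0<Y<Y_1:=\frac{10\rho-7}{3-2\rho}$. On this interval, $\Psi$ increases from $\frac{4(1+2\rho)}9>1$ to $\frac{(3-2\rho)^2}{8(1-\rho)}$. So these values of $Y$ parametrize exactly the range (3).

**Bounded powers.** The spectral decomposition gives $|z_+|^2=-\frac12\partial_\theta\Phi_u$ and $|z_-|^2=-\frac12|\chi|^2\partial_\theta\Phi_x$. Since $|\chi|^2=-\Phi_u/\Phi_x$,
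$$z^*Jz=\frac{\partial_\theta\Psi}{2\Phi_x}>0 .$$
Moreover $z^\top Jz=0$, because $\Pi^{-1}B$ preserves $J$ and $\lambda^2\ne1$. Hence $\operatorname{Re}z$ and $\operatorname{Im}z$ are $J$-orthogonal, have equal positive $J$-norms, and span an invariant plane. Choose $b\in G$ mapping $\mathbb R^2\times\{0\}$ onto this plane. Then $b^{-1}g(T)b\in G_0$, so the powers of $g(T)$ are bounded.

**Traces.** The form $J\xi^2$ is preserved by $e^{t\xi}$, and the three phases contribute equally by symmetry. Therefore
$$\operatorname{tr}_+(b^{-1}Db)=\frac{2z^*JDz}{z^*Jz}=\frac{6s\,z^*J\xi^2z}{z^*Jz}.$$
Put $z'=(z+Bz)/2$. Then $z=(I-r\xi)z'$ and $2r\xi z'=(u_1,\chi x_1)$. Hence
$$z^*J\xi^2z=-(1-r^2)(\xi z')^*J(\xi z')=\frac{1-r^2}{4r^2}\big(|\chi|^2-1\big).$$
The quantity $|\chi|^2=4Y/(1+2\rho-(3-2\rho)Y)$ increases with $Y$ and equals one at $Y_0=\frac{1+2\rho}{7-2\rho}$. We have $Y_0<Y_1$ exactly when $4\rho^2-20\rho+13<0$, that is, when $\rho>\frac52-\sqrt3$.

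In that case, take $Y$ slightly above $Y_0$. Then $\operatorname{tr}_+(b^{-1}Db)$ is positive and arbitrarily small. The two traces sum to $\operatorname{tr}D=6s$, so both are positive. ∎

### B.3 Proof of Proposition 4.3

By rescaling time we may assume $|\bar\mu|=1$. We use schedules $\pi_i=\omega_{y_i}/m$ with $\omega(t)\in\mathbb R^C_{\ge0}$. Let $M$ be the Gram matrix of the class means. The solution of (2) starting at $(w_0,0)$ is $(w,\sum_ca_c\mu_c)$, where
$$\dot w=\sum_c\omega_c(Ma)_c\,u_c,\qquad\dot a_c=\omega_c\langle u_c,w\rangle,\qquad a(0)=0 .\tag{9}$$
Write $a(t)=A(t)w_0$. We seek a fair schedule whose final value $A_{\rm end}$ is zero. The system (9) depends on the data only through $M$, so we first treat $M=\mathbf 1\mathbf 1^\top$ and then perturb.

**Step 1: a closed path.** Let $M=\mathbf 1\mathbf 1^\top$. Let $\nu\in\mathbb R^p$ be the projection of $\omega$ onto $\mathbf 1^\perp$, and put $\bar a=\mathbf 1^\top a$. Then
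$$\dot w=\bar a\,\nu,\qquad\dot{\bar a}=\langle\nu,w\rangle .$$
This system has a propagator $\phi(t)\in SO_0(p,1)$ with generator $\xi(\nu)$. Every $\nu$ is admissible, since we may add a multiple of $\mathbf 1$ to $\omega$. Fairness means $\int\nu\,dt=0$.

Since $p\ge2$, fact (F3) with $d=1$ shows that the pairs $(\xi(\nu),\nu)$ generate $\mathfrak{so}(p,1)\oplus\mathbb R^p$. The set $\{\phi:|\phi_{-+}|<\frac14\}\times\mathbb R^p$ is open and connected. Let $\mathsf e_1,\dots,\mathsf e_p$ be the standard basis of $\mathbb R^p$, let $\mathsf e_0=0$, and define the points
$$\phi_{k,l}=\operatorname{diag}(k,1)\exp\xi(\mathsf e_l/10),\qquad k\in F_p,\quad0\le l\le p .$$
By (F1), some fair schedule takes $\phi$ from $I$ back to $I$ through all these points, while keeping $|\phi_{-+}|<\frac14$. Its final value $A_0$ satisfies $\mathbf 1^\top A_0=0$, so we may regard it as a $p\times p$ matrix.

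**Step 2: waiting times.** At each point $\phi_{k,l}$, insert a piece of unit length. Use $\omega=T_{k,l}\mathbf 1$ if $l\ge1$, and $\omega=T_{k,0}\mathbf 1+k\nu_0$ if $l=0$. The parameters are $T_{k,l}>0$ and a small $\nu_0\in\mathbb R^p$. The schedule remains fair because $\sum_kk=0$.

For $\nu_0=0$, the inserted pieces do not move $\phi$, and
$$A_{\rm end}=A_0+\sum_{k,l}T_{k,l}\;k\big(I+(\cosh\tfrac1{10}-1)\mathsf e_l\mathsf e_l^\top\big).$$
The matrices multiplying the $T_{k,l}$ span $\mathbb R^{p\times p}$ and sum to zero. Hence some positive $T_{k,l}$ give $A_{\rm end}=0$.

At this point, the derivative of the final value of $\phi$ in the direction $\nu_0$ is
$$\sum_k\phi_{k,0}^{-1}\,\xi(k\nu_0)\,\phi_{k,0}=|F_p|\,\xi(\nu_0).$$
So the derivative of $\mathbf 1^\top A_{\rm end}$ is $|F_p|\nu_0^\top$. The map $((T_{k,l}),\nu_0)\mapsto A_{\rm end}\in\mathbb R^{C\times p}$ therefore has a surjective derivative.

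**Step 3: perturbation.** By the implicit function theorem, $A_{\rm end}=0$ has a nearby solution for every $M$ in a neighborhood of $\mathbf 1\mathbf 1^\top$. On a smaller neighborhood, continuity also gives $\|A(t)^\top MA(t)\|_{\rm op}\le\frac14$ for all $t$. These neighborhoods depend only on $C$. Since $|M_{cc'}-1|\le2\delta_C+\delta_C^2$, we can fix $\delta_C$ so that they contain $M$.

For the resulting schedule, $g(T)_{-+}=0$, so $g(T)\in G_0$. Both off-diagonal blocks of $g(t)$ have operator norm at most $\frac12$. By (5) and (6), for $(u,x)=(u_{y_i},x_i)$,
$$\operatorname{tr}_+(g^{-1}\xi_i^2g)=|x|^2|\hat u_+|^2-|u|^2|\hat x_+|^2\ge\tfrac34|u|^2|x|^2,$$
$$\operatorname{tr}_-(g^{-1}\xi_i^2g)=|u|^2|\hat x_-|^2-|x|^2|\hat u_-|^2\ge\tfrac34|u|^2|x|^2 .$$
Thus the schedule is stalling, with $b=I$. ∎

### B.4 Proof of Theorem 4.4

**Step 1: the $\xi_i$ generate $\mathfrak g$.** Let $\mathfrak l$ be the Lie algebra they generate. In this step we normalize $u_c$ and $\mu_c$ to unit length. Clearly $\xi(u_c\mu_c^\top)\in\mathfrak l$. We use the identity
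$$[\xi(P),[\xi(P),\xi(Q)]]=\xi\big(PP^\top Q+QP^\top P-2PQ^\top P\big).$$
Let $c\ne1$ and $\varrho=\langle\mu_1,\mu_c\rangle$. Applying the identity to $u_1\mu_1^\top$ and $u_c\mu_c^\top$ in both orders shows that $\mathfrak l$ contains
$$\xi\big(\varrho\,u_c\mu_1^\top-\tfrac1pu_1\mu_c^\top\big)\qquad\text{and}\qquad\xi\big(\varrho\,u_1\mu_c^\top-\tfrac1pu_c\mu_1^\top\big).$$
Since $\varrho>\frac12\ge\frac1p$, it contains $\xi(u_c\mu_1^\top)$, and hence $\xi(u\mu_1^\top)$ for all $u\in\mathbb R^p$. The brackets of these matrices span $\mathfrak{so}(p)\oplus0$. Bracketing those with $\xi_i$ gives $\xi(ux_i^\top)\in\mathfrak l$ for all $u$ and $i$. The inputs span $\mathbb R^d$, so $\mathfrak l=\mathfrak g$.

**Step 2: every element is reached.** To track fairness, consider the group $\tilde G=G\times(\mathbb R^N/\mathbb R\mathbf 1)$ and the generators $X_i=(\xi_i,[e_i])$. They generate the Lie algebra of $\tilde G$, by Step 1 and $[\mathfrak g,\mathfrak g]=\mathfrak g$. Let $\Gamma$ be the semigroup generated by the elements $\exp(tX_i)$ with $t\ge0$. By the Lie product formula, the set
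$$\mathcal C=\{X:\exp(tX)\in\bar\Gamma\text{ for all }t\ge0\}$$
is a convex cone.

A stalling schedule exists by Proposition 4.2 or 4.3. It gives an element $(g(T),0)\in\bar\Gamma$ that lies in a compact subgroup. Its inverse is a limit of its positive powers, so it also lies in $\bar\Gamma$.

If a product of elements of $\bar\Gamma$ is invertible in $\bar\Gamma$, so is each factor. Therefore $-\sum_i\pi_iX_i\in\mathcal C$ for each piece of the schedule. Every example is used in some piece, so $-X_i\in\mathcal C$ for all $i$.

By (F2), $\Gamma$ is dense and has nonempty interior. For any $\tilde g\in\tilde G$, the open set $\tilde g(\operatorname{int}\Gamma)^{-1}$ meets $\Gamma$, so $\tilde g\in\Gamma$. Taking $\tilde g=(g,0)$ proves the first claim.

**Step 3: positive traces.** Let $\Gamma_j$ be the set of products of at most $j$ factors $\exp(tX_i)$ with $0\le t\le j$. These sets are compact and cover $\tilde G$, so one of them has an interior point by Baire's theorem. Finitely many translates of it cover any compact set. Hence every compact set lies in some $\Gamma_j$.

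Let $\pi$ be stalling, put $k_0=b^{-1}g(T)b$, and fix $k\in G_0$. Concatenate a fair schedule for $b$, then $L$ copies of $\pi$, and then a fair schedule for $kk_0^{-L}b^{-1}$. The monodromy is $k$.

The last target lies in the compact set $G_0b^{-1}$. The first and last parts can therefore be chosen to contribute $O(1)$ to $D$, uniformly in $L$. The middle part contributes $\sum_{l=0}^{L-1}k_0^{-l}b^{-1}D(\pi)bk_0^l$, whose block traces are $L\operatorname{tr}_\pm(b^{-1}D(\pi)b)$. Both total traces are positive for large $L$. ∎

### B.5 Proof of Theorem 5.1

All implied constants depend only on the dataset, $\sigma$ and $\ell$. In particular, they do not depend on the width.

**Step 1: the order.** For each $k'\in F$, fix a fair schedule with monodromy $k'$ and $\operatorname{tr}_\pm D_{k'}>0$. Turn it into a finite sequence, called *block* $k'$, as follows. Present example $i$ each time $\int_0^t\pi_i$ reaches a new positive multiple of $\tau$, breaking ties by index. The block has $\Theta(1/\tau)$ steps. By fairness, it contains all examples equally often.

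Consider the directed graph on $F$ with an edge $k\to k'k$ for every pair $(k,k')\in F^2$. It is connected, and all in-degrees and out-degrees are equal. Follow an Eulerian circuit starting at $I$, and play block $k'$ on the edge $(k,k')$. This is one period.

Within a block, let $g_s=e^{\tau\xi_{i_{s-1}}}\cdots e^{\tau\xi_{i_0}}\in G$. We claim that $g_s=g(t)+O(\tau)$ at the corresponding time $t$. Let $n_i(t)$ count the presentations of example $i$, and put
$$Q(t)=\sum_i\Big(\int_0^t\pi_i-\tau n_i(t)\Big)\xi_i=O(\tau).$$
Between presentations, $(I+Q)g_s$ solves (2) up to an error $O(\tau)$. At each presentation it jumps by $O(\tau^2)$. Grönwall's inequality proves the claim. Consequently,
$$g_{\rm end}=k'\big(I+\Omega+O(\tau^2)\big),\qquad\tau\sum_sg_s^{-1}\xi_{i_s}^2g_s=D_{k'}+O(\tau),\tag{10}$$
where $\Omega\in\mathfrak g$ and $\Omega=O(\tau)$. The second identity follows by summation by parts.

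**Step 2: one block.** Let $Z$ be the state at the start of a block. Put
$$\beta=\epsilon(\|Z\|+\|Z\|^2),\qquad\zeta=\tau+\beta,$$
and suppose that $\zeta$ is small. Write $V(Z)=WU$. For $\|Z'\|=O(\|Z\|)$, Taylor's theorem gives
$$f(\epsilon x)=\epsilon V(Z')x+O(\epsilon^2\|Z\|^3),\qquad-\nabla\ell(f,y)=u_y-\epsilon\Lambda_yV(Z')x+O(\beta^2).\tag{11}$$
So a step on example $i$ maps $Z'$ to
$$(I+\tau\xi_i)Z'+\tau N_i(Z')+O(\tau\beta^2\|Z\|),\tag{12}$$
where
$$N_i(Z')=\epsilon\,q_i(Z')-\epsilon\,\xi\big(\Lambda_{y_i}V(Z')x_ix_i^\top\big)Z' .$$
Here $q_i$ comes from $\sigma''(0)$ and applies one fixed homogeneous quadratic map to each column. On this ball, $N_i$ has norm $O(\beta\|Z\|)$ and Lipschitz constant $O(\beta)$. Each step multiplies the norm by $1+O(\tau)$, so the iterates stay in such a ball for a whole period.

Write the iterates as $g_sY_s$. Since $e^{-\tau\xi}(I+\tau\xi)=I-\frac{\tau^2}2\xi^2+O(\tau^3)$,
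$$Y_{s+1}=Y_s-\tfrac{\tau^2}2g_s^{-1}\xi_{i_s}^2g_sY_s+\tau g_s^{-1}N_{i_s}(g_sY_s)+O(\tau\zeta^2\|Z\|).$$
Hence $Y_s=Z+O(\zeta\|Z\|)$. We substitute this on the right, sum over $s$ and use (10). The block then maps $Z$ to $k'(Z+\Delta_{k'}(Z))+O(\zeta^2\|Z\|)$, where
$$\Delta_{k'}(Z)=\big(\Omega-\tfrac\tau2D_{k'}\big)Z+\tau\sum_sg_s^{-1}N_{i_s}(g_sZ).$$

**Step 3: one period.** Now let $Z$ be the state at the start of a period and $Z^+$ the state at its end. The edge $(k,k')$ starts at $kZ+O(\zeta\|Z\|)$. Each edge is used once and each $k'$ is orthogonal. Therefore
$$\|Z^+\|^2-\|Z\|^2=2|F|\sum_{k'}\operatorname{avg}\langle kZ,\Delta_{k'}(kZ)\rangle+O(\zeta^2\|Z\|^2).\tag{13}$$
We evaluate the three kinds of terms in $\Delta_{k'}$.

*Linear terms.* The diagonal blocks of $\Omega$ are skew, so $\operatorname{tr}_\pm\Omega=0$. By (7) and $\operatorname{tr}_\pm D_{k'}>0$, the linear terms contribute at most $-c_1\tau\|Z\|^2$ to (13), for some $c_1>0$.

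*Curvature of the activation.* The terms containing $q_i$ are sums of cubic forms in the columns of $kZ$. They average to zero.

*Curvature of the loss.* Write $\Lambda_y$ as a sum of matrices $aa^\top$. Each resulting term is a negative multiple of the average of
$$\mathcal T(Z)=\big(a^\top V(gZ)x\big)\,\big\langle Z,\;g^{-1}\xi(ax^\top)gZ\big\rangle$$
for some $g\in G$ and some input $x$. Put $V=V(Z)$. The first factor equals $\hat a^\top ZZ^\top\hat x$, and the second is given by (6). Thus
$$\mathcal T(Z)=2\big(\hat a_+^\top WW^\top\hat x_++\hat a_-^\top U^\top U\hat x_-+\hat a_+^\top V\hat x_-+\hat x_+^\top V\hat a_-\big)\big(\hat a_+^\top V\hat x_--\hat x_+^\top V\hat a_-\big).$$
An element $k=(k_+,k_-)$ sends $V$ to $k_+Vk_-^\top$. Averaging over $k_-$ removes the products that contain $WW^\top$, and averaging over $k_+$ removes those that contain $U^\top U$. What remains is a difference of two squares, so
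$$\operatorname{avg}\mathcal T(kZ)=\frac{2\|V\|^2}{pd}\big(|\hat a_+|^2|\hat x_-|^2-|\hat a_-|^2|\hat x_+|^2\big)\ge\frac{2|a|^2|x|^2}{pd}\|V\|^2 .\tag{14}$$
The inequality follows from (5), that is, from the invariant. Hence these terms contribute nonpositively to (13).

Altogether,
$$\|Z^+\|^2\le\big(1-c_1\tau+O(\zeta^2)\big)\|Z\|^2 .$$
Condition (4) says that $\beta^2\le c_0\tau$, so $\zeta^2\le4c_0\tau$. For small $c_0$, the factor is at most $1-c_1\tau/2$. Then (4) also holds at the start of the next period. Since a period has $\Theta(1/\tau)$ steps, claim 1 follows by induction. Moreover, $Z^+=Z+O(\zeta\|Z\|)$ is nonzero.

**Step 4: mistakes.** Fix $k'\ne I$. The path $g(t)$ of its schedule has symmetric generators, whereas a path inside $G_0$ has skew generators. So the path contains some $g_\ast\notin G_0$. We have
$$\operatorname{tr}_+(g_\ast^\top g_\ast)=p+2\|(g_\ast)_{-+}\|^2>p,\qquad\operatorname{tr}_-(g_\ast^\top g_\ast)=d+2\|(g_\ast)_{+-}\|^2>d .$$
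By (7), there is $c_2>0$ such that, for every $Z$, some $k\in F$ satisfies $\|g_\ast kZ\|^2\ge(1+2c_2)\|Z\|^2$. The circuit uses the edge $(k,k')$. So within each period, the squared norm rises above $(1+c_2)\|Z\|^2$ and then falls below $\|Z\|^2$.

By (11) and (12), a single step changes the squared norm by
$$4\eta\langle u_y,f\rangle+O(\tau\zeta\|Z\|^2).$$
The steps with $\langle u_y,f\rangle\ge0$ therefore lower it by at most $O(\zeta\|Z\|^2)$ in total. Any other step lowers it by at most $O(\tau\|Z\|^2)$. Hence a constant fraction of the $\Theta(1/\tau)$ steps have $\langle u_y,f\rangle<0$. At such a step, the true logit is below the mean logit, which is a mistake. Decreasing $c_0$ if necessary proves claim 2. ∎

### B.6 Proof of Theorem 5.3

Concatenate the schedules along the Eulerian circuit without discretizing them. Steps 2 and 3 of Appendix B.5 apply with integrals in place of sums. The terms $\Omega$, $D_{k'}$ and $q_i$ are absent, and we may take $\zeta=\|Z\|^2$. For the cross-entropy, $\Lambda_y=I_p/C$. Thus (13) and (14) give
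$$\|Z^+\|^2\le\|Z\|^2-c_1\|WU\|^2+O(\|Z\|^6)$$
for some $c_1>0$. The invariant controls $WU$ from below:
$$\|E\|^2+4\|WU\|^2=\|ZZ^\top\|^2\ge\frac{\|Z\|^4}{p+d}.$$
Let $\varphi_l$ be the squared norm after $l$ periods. As long as $\varphi_l$ is small, we obtain
$$\varphi_{l+1}\le\varphi_l-c_2(\varphi_l^2-\varphi_\ast^2),\qquad\varphi_\ast=c_3\|E\|\le c_3\varphi_0,$$
with constants $c_2,c_3>0$. The right side is increasing in $\varphi_l$ near zero. Hence $\psi_l=\max\{\varphi_l-\varphi_\ast,0\}$ satisfies $\psi_{l+1}\le\psi_l-c_2\psi_l^2$.

It follows that $\varphi_l$ stays small and that $\psi_l\le\varphi_0/(1+c_2l\varphi_0)$. Within a period, the norm changes by a bounded factor. This gives the stated bound. ∎

### B.7 Proof of Proposition 5.4

We count only the nonzero updates. Each has the form $Z_{t+1}=(I+\eta_t\xi(\tilde x^\top))Z_t$, where $0<\eta_t\le\sqrt2\,\eta\le\gamma_0^2/(4R^3)$. On a mistake, and on every update for the hinge loss, $\eta_t\ge\eta/\sqrt2$.

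Put $\Sigma_t=\sum_{s<t}\eta_s$. Both losses satisfy $-\langle\nabla\ell,f\rangle\le\frac12$. Hence $\|Z_{t+1}\|^2\le(1+\eta_t^2R^2)\|Z_t\|^2+2\eta$, and
$$\|Z_t\|^2\le e^{\gamma_0\Sigma_t/4}\big(\|Z_0\|^2+2\eta t\big).\tag{15}$$

Let $(w_t,v_t)=Z_ta$, so that $v_0=0$, and put $S_t=\sum_{s<t}\eta_sw_s$. We show by induction that $w_t\ge\frac12(w_0+\gamma_0S_t)$. Assume this holds before time $t$. Then $\gamma_0S_s\le|v_s|\le RS_s$ for all $s\le t$.

The quantity $\mathcal E_s=w_s^2-|v_s|^2$ satisfies
$$\mathcal E_s-\eta_s^2R^2w_s^2\le\mathcal E_{s+1}\le(1-\eta_s^2|\tilde x|^2)\,\mathcal E_s .$$
The upper bound gives $\mathcal E_s\le w_0^2$, so $w_s\le w_0+RS_s$. The lower bound then gives
$$w_t^2\ge w_0^2+\gamma_0^2S_t^2-\frac{\gamma_0^2}{4R}S_t(w_0+RS_t)\ge\frac12\big(w_0^2+\gamma_0^2S_t^2\big).$$
Also $w_t\ge w_{t-1}-\gamma_0S_{t-1}/4>0$. This completes the induction.

Thus $w_0+\gamma_0S_t$ grows by a factor of at least $1+\gamma_0\eta_t/2$ at step $t$. Since $\gamma_0\eta_t\le\frac14$, we get
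$$\|Z_t\|^2\ge w_t^2\ge\tfrac14w_0^2\,e^{0.9\gamma_0\Sigma_t}.$$
Comparing with (15) shows that $\sqrt2\,\Sigma_t/\eta$ is at most the stated bound, and this quantity dominates the number of mistakes. For the hinge loss it also dominates $t$ itself, so $t$ is bounded. ∎
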